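\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}
\newcommand{\pE}{\widetilde E}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\tv}{\operatorname{tv}}
\newcommand{\HH}{\mathbb H}

\begin{document}
\title{Time versus Separation in Latent Group Recovery for Distributional Response Additive Models: Algorithms and Matching Low-Degree Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additive models with latent groups write a transformed density response as a group-specific curve plus a common additive covariate effect. The two terms are confounded when the covariates are measured once per subject and may influence membership. We determine how far apart the group curves must be for the groups to be recovered. There are $n$ independent subjects, at most $K\ge2$ groups, and $p\ge2$ covariates whose density is bounded above and below on a cube. The additive components have H\"older smoothness $s$, the numbers $K,p,s$ are fixed, and the errors are smaller than the separation by a logarithmic factor. Put $r=\min(p,K)$. Up to logarithms, separation $n^{-s}$ is minimax necessary and sufficient for exact recovery, and $n^{-2s/r}$ suffices in polynomial time. More generally, for every $1\le D\le n$, separation $(n^{2/r}D^{1-2/r})^{-s}$ suffices in time $n^{O(D)}$. Below this level there are instances on which no statistic of degree $D$ in the responses can consistently decide whether two subjects share a group. Thus the statistical exponent is attained in polynomial time when $p=2$ or $K=2$, while a gap in the low-degree sense opens once both are at least three.
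\end{abstract}

\section{Introduction}

In many studies the outcome for a subject is an entire distribution. After the log quantile density (LQD) transformation of \cite{pm16}, such an outcome is an element of a Hilbert space, and \cite{hmp20} regress it additively on scalar covariates. The appeal of additivity goes back to \cite{s85}: a model with $p$ covariates can be estimated at a one-dimensional rate.

Subjects often also fall into a few unobserved groups. Methods for finding such groups in panel data include grouped fixed effects \citep{bm15}, the classifier-Lasso \citep{ssp16} and clustering of individually estimated curves \citep{vl17,c19}. They use covariates that vary within a subject. For cross-sectional data, \cite{mh17} and \cite{ll19} fit subject-specific intercepts by fusion penalties, in linear and additive partially linear models respectively. The oracle estimator is shown to be a local minimizer of a nonconvex criterion, which leaves open whether it can be found efficiently.

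\cite{hly21} bring additive density regression and latent groups together. Their model is
\begin{equation}\label{eq:model}
Y_i=m_{z_i}+\sum_{l=1}^p g_l(X_{il})+\varepsilon_i,\qquad z_i\in\{1,\dots,K\},\quad 1\le i\le n,
\end{equation}
where $Y_i$ is the transformed density of subject $i$, and $m_k$, $g_l(x)$ and $\varepsilon_i$ are curves. The aim is to recover the groups $G_k=\{i:z_i=k\}$, after which inference can proceed as if they were known. They estimate a separate curve for every subject, jointly with the $g_l$, and cluster these curves. However, $X_i$ does not vary within a subject. Any change in the spline coefficients of $g_l$ can therefore be absorbed by the subject-specific coefficients, and the initial least squares criterion does not determine the curves to be clustered. Regressing $Y_i$ on $X_i$ first is no remedy, since the fit absorbs part of $m_{z_i}$ whenever membership depends on the covariates.

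What separates the two terms of \eqref{eq:model} is that one is discrete and the other is smooth and additive. This article asks how much separation $\delta=\min_{j\ne k}\|m_j-m_k\|$ is needed to exploit that difference, and whether the benefit of additivity survives. We let membership and errors depend on a subject's covariates in any way. We assume that $p,K\ge2$ are fixed, the design density is bounded above and below, the $g_l$ lie in a H\"older ball of smoothness $s$ and radius $L$, and the errors are below $\delta$ by a logarithmic factor. The answer is governed by
\begin{equation}\label{eq:rate}
r=\min(p,K),\qquad \rho_n(D)=\bigl(n^{2/r}D^{1-2/r}\bigr)^{-s},\qquad 1\le D\le n.
\end{equation}
Up to logarithms, an algorithm running in time $n^{O(D)}$ recovers the groups exactly if $\delta\gg L\rho_n(D)$ (Theorem \ref{thm:upper}). If $\delta\ll L\rho_n(D)$, all statistics of degree $D$ fail on some instances (Theorem \ref{thm:lower}).

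The case $D=n$ covers all estimators and gives the minimax separation $Ln^{-s}$, whose exponent is free of $p$. Bounded $D$ gives $Ln^{-2s/r}$. So dimension returns when computation is limited, but only up to the number of groups. In terms of sample size, about $(L/\delta)^{1/s}$ subjects determine the groups, whereas the polynomial-time algorithm and the low-degree bound meet at $(L/\delta)^{r/(2s)}$. For the values $p=6$, $K=4$, $s=2$ of the COVID-19 model of \cite{hly21}, the two separation rates are $n^{-2}$ and $n^{-1}$.

The role of $K$ has a simple explanation. A monic polynomial of degree $K$ vanishes at all the group centers, and it involves at most $K$ additive components in any one monomial. We show that this polynomial controls all but $K-1$ of the components. Conversely, $K$ groups can fold a sum of $r$ components into one interval so that no $r-1$ of them leave a trace in the response.

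Computational barriers in heterogeneous regression are known for sparse high-dimensional mixtures \citep{flwy18,av23}. Here the dimension is fixed, and the barrier comes from the nonparametric components. The closest results in form concern Boolean constraint satisfaction, where the same kind of trade-off holds for refutation \citep{rrs17,kmow17,gkm22} and for planted instances \citep{fpv18,bhlm25}. In the planted results the exponent is set by a fixed planting distribution. In \eqref{eq:model} the analogous distribution changes arbitrarily with the covariates, and the worst case over all such mechanisms has to be found.

We borrow several tools. The Rademacher analysis of sum-of-squares relaxations is due to \cite{bm16}, and we apply it with a theorem of \cite{gkm22}. Lowering the order of a constraint with a polynomial appears in \cite{aow15}. Rounding by conditioning is due to \cite{brs11}, \cite{rt12} and \cite{yz14}. Correction by majority on fresh data is used by \cite{bhlm25}, and our use of slow variation resembles phase unwrapping \citep{ft20}. The lower bound is in the estimation framework of \cite{sw22}, with the coordinate degree of \cite{h18} and \cite{k24}. It derives local independence from expansion, as in \cite{mst06}. To our knowledge the rates in \eqref{eq:rate} for model \eqref{eq:model}, the reduction to $K-1$ components and the smooth hard instance are new.

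Section 2 collects preliminaries, Section 3 describes the procedure, and Section 4 states the results. Section 5 discusses their scope. All proofs are in the Appendix.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $\osc f=\sup f-\inf f$. The symbol $\avg_b$ denotes a uniform average over $b$.

\subsection{Density Responses}

A positive continuous density on $[0,1]$ with quantile function $Q$ has LQD transform $\log Q'$. Since $\int_0^1Q'=1$, the density is determined by the centered transform $\log Q'-\int_0^1\log Q'$. Every continuous function with mean zero arises in this way. We take $Y_i$ to be the centered transform, an element of $L^2[0,1]$. If it is estimated from draws, the estimation error is included in $\varepsilon_i$. Nothing else about densities is used, so from now on $Y_i$ lies in a real separable Hilbert space $\HH\neq\{0\}$.

\subsection{Spline Approximation}

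Let $d=\lceil s\rceil$. The H\"older ball $\mathcal H^s(L)$ consists of the functions $g:[0,1]\to\HH$ with $\|g^{(j)}\|_\infty\le L$ for $0\le j<d$ and $\|g^{(d-1)}(x)-g^{(d-1)}(x')\|\le L|x-x'|^{s-d+1}$. Let $\mathcal S_J$ be the space of continuous piecewise polynomials of degree at most $d$ on $J$ equal subintervals. Let $\mathcal I$ be interpolation onto $\mathcal S_J$ at the nodes $j/(dJ)$, and let $\Lambda=\Lambda(d)\ge1$ be its Lebesgue constant. For $g\in\mathcal H^s(L)$ and bounded real $f$,
\begin{equation}\label{eq:interp}
\|g-\mathcal Ig\|_\infty\le(1+\Lambda)LJ^{-s},\qquad \osc(\mathcal If)\le\Lambda\osc f.
\end{equation}
Markov's inequality for polynomials gives, for real $f\in\mathcal S_J$,
\begin{equation}\label{eq:markov}
|f(x)-f(x')|\le d^2J\,\osc(f)\,|x-x'|.
\end{equation}

\subsection{Pseudo-expectations}

Let $\Sigma$ and $\mathcal V$ be finite sets. A function on $\Sigma^{\mathcal V}$ has degree at most $t$ if it is a sum of functions that each depend on at most $t$ coordinates. A \emph{pseudo-expectation of level $t$} is a linear functional $\pE$ on functions of degree at most $2t$ such that $\pE1=1$ and $\pE f^2\ge0$ whenever $f$ has degree at most $t$.

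On any $t$ coordinates, $\pE$ is the expectation under a probability distribution. Conditioning on values of $j$ coordinates that have positive probability gives a pseudo-expectation of level $t-j$. Semidefinite programming minimizes $\pE\lambda$, for a given bounded $\lambda$, to any fixed accuracy in time $(|\mathcal V||\Sigma|)^{O(t)}$. We use the following weakened form of Theorem 5.1 of \cite{gkm22}.

\begin{fact}\label{fact}
For every $r\ge2$ there is $A_0=A_0(r)>0$ such that the following holds for each fixed $\xi'>0$ and all large $\nu$. Let $2r\le\ell\le\nu/8$, and let $E_1,\dots,E_m$ be $r$-element subsets of $[\nu]$, repetitions allowed, with
\[
\nu(\nu/\ell)^{r/2-1}\log^{A_0}\nu\le m\le\nu^r .
\]
Let $\omega_1,\dots,\omega_m$ be independent uniform signs. With probability at least $0.99$, every pseudo-expectation of level $\ell$ on $\{\pm1\}^\nu$ satisfies $m^{-1}\sum_i\omega_i\pE\prod_{v\in E_i}u_v\le\xi'$.
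\end{fact}

\section{Identification and Estimation Methodology}

The procedure projects the responses onto random directions. In each direction it repeatedly halves the error in the additive components, using new subjects each time, and then compares residuals. It is given $D$, $s$, $L$, the bound $K$ on the number of groups, and the design and error bounds $\kappa$ and $\sigma$ of Section 4. Put $A=A_0+4$ and
\begin{equation}\label{eq:tuning}
\begin{gathered}
J=\bigl\lfloor n^{2/r}D^{1-2/r}\log^{-A}n\bigr\rfloor,\qquad n_0=\lfloor n/\log^2n\rfloor,\\
\sigma'=\sigma+p(1+\Lambda)LJ^{-s},\qquad \sigma''=3\sigma'\sqrt{\log n}.
\end{gathered}
\end{equation}
The constants $M_1,M_2,M_3,q$ and the small constant $\xi$, with $1/\xi$ an integer, are fixed in the Appendix. They depend only on $(p,K,s,\kappa)$.

\begin{algorithm}[H]
\caption{Recovering the latent groups}
\begin{enumerate}
\item \textbf{Projection.} Draw $(W(Y_i))_{i\le n}$ from the centered Gaussian law with covariance matrix $(\langle Y_i,Y_j\rangle)$. Set $\hat g_l=0$ and $\Delta=6\Lambda L\sqrt{\log n}$.
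\item \textbf{Refinement.} While $\xi\Delta\ge\sigma''$, apply the halving round of Section 3.2 to
\[
y_i=\Bigl\{W(Y_i)-\sum_l\hat g_l(X_{il})\Bigr\}\Big/\Delta
\]
on four unused blocks of $n_0$ subjects. Add $\Delta\hat f_l$ to $\hat g_l$, where $\hat f_l$ is the output, and halve $\Delta$.
\item \textbf{Residuals.} Compute $R_i=W(Y_i)-\sum_l\hat g_l(X_{il})$ for all $n$ subjects.
\item \textbf{Grouping.} Repeat 1--3 independently $\lceil\log n\rceil$ times. Join $i$ and $j$ if $|R_i-R_j|\le(p/\xi+2)\sigma''$ in every repetition, and output the connected components.
\end{enumerate}
\end{algorithm}

Running time is counted in real arithmetic, with rounding, random number generation and inner products of responses at unit cost.

\subsection{Relaxation}

Divide $[0,1]$ into $N=\lceil d^2J/\xi\rceil$ equal \emph{bins}. Let $b(x)$ be the bin of $x$, and put $B_{il}=b(X_{il})$ and $B_i=(B_{il})_{l\le p}$. The value of component $l$ on bin $b$ is represented by a variable $\theta_{l,b}\in\Sigma=\xi\mathbb Z\cap[-1,1]$.

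Given $S\subseteq[p]$, responses $y_i$ on a block and $Z\subset\mathbb R$, define
\[
\lambda(\theta)=\frac1{n_0}\sum_{i}1\Bigl\{y_i-\sum_{l\in S}\theta_{l,B_{il}}\notin Z\Bigr\},\qquad\theta\in\Sigma^{S\times[N]}.
\]
Let $t_0=D+2r+p$. The routine $\mathrm{Relax}(S,y,Z)$ minimizes $\pE\lambda$ to accuracy $\xi$ over pseudo-expectations of level $t_0+qp$. It returns all conditionings of the solution on at most $qp$ variables. This is a list of $n^{O(1)}$ pseudo-expectations of level at least $t_0$.

\subsection{The Halving Round}

Put $a=\xi^{1/K}$, and call the intervals $[ja,(j+1)a)$, $j\in\mathbb Z$, \emph{cells}. A set is \emph{$M$-admissible} for a collection of responses if it is a union of at most $M$ cells, each within distance $p$ of one of the responses. For bounded $M$ there are $n^{O(1)}$ such sets. Below, ``guess'' means that every possibility is pursued as a separate branch. Step $j$ uses block $j$.

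\medskip\noindent\textbf{Step 1 (reduction to $r$ covariates).} If $p\le K$, put $S=[p]$. Otherwise guess $\hat c_1,\dots,\hat c_K\in\xi\mathbb Z$, each within $p+2$ of a response, and let
\[
Z=\bigcup_k\,[\hat c_k-(p+2)\xi,\ \hat c_k+(p+2)\xi].
\]
Guess $\pE$ from $\mathrm{Relax}([p],y,Z)$ and a set $S\subset[p]$ of size $r$. Put $\hat\theta_{l,b}=\pE\theta_{l,b}$ for $l\notin S$.

\medskip\noindent\textbf{Step 2 (remaining covariates).} Let $y_i'=y_i-\sum_{l\notin S}\hat\theta_{l,B_{il}}$. Guess an $M_1$-admissible set $Z$ for these responses, and guess $\pE$ from $\mathrm{Relax}(S,y',Z)$. For $l\in S$, draw the $\hat\theta_{l,b}$ independently from their marginal laws under $\pE$.

\medskip\noindent\textbf{Step 3 (restoring continuity).} For each $l\in[p]$, let $y_i^{(l)}=y_i-\sum_{j\ne l}\hat\theta_{j,B_{ij}}$. Find an $M_2$-admissible set $Z$ for these responses and a path $\vartheta\in\Sigma^N$ such that
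\begin{itemize}
\item $|\vartheta_{b+1}-\vartheta_b|\le2\xi$ for every $b<N$;
\item for every $b$, a strict majority of the subjects with $B_{il}=b$ have $y_i^{(l)}-\vartheta_b\in Z$.
\end{itemize}
For each $Z$ this is a path search over $b=1,\dots,N$. Discard the branch if there is no solution. Otherwise take any solution and put $\hat f_l=\mathcal I[\vartheta_{b(\cdot)}]$.

\medskip\noindent\textbf{Step 4 (validation).} A branch passes if the residuals $y_i-\sum_l\hat f_l(X_{il})$ can be covered by $K$ intervals of length $M_3a$. Return $(\hat f_l)$ from any branch that passes, or zero if none does.

\section{Theoretical Results}

Fix $p,K\ge2$, $s>0$ and $\kappa\ge1$. Unless stated otherwise, constants depend only on these numbers. The quantities $L,\delta>0$, $\sigma\ge0$ and $D$ may vary with $n$.

\medskip
(A1) The triples $(X_i,z_i,\varepsilon_i)$, $i\le n$, are independent. The $X_i$ have a common density on $[0,1]^p$ with values in $[1/\kappa,\kappa]$.

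(A2) $g_l\in\mathcal H^s(L)$ for every $l$.

(A3) $\|\varepsilon_i\|\le\sigma$ for every $i$, and $\|m_j-m_k\|\ge\delta$ for $j\ne k$.

\begin{rem}
Assumption (A1) covers fixed labels, and also labels that are arbitrary functions of the subject's covariates. The errors need not be centered or independent of the covariates. Groups may be empty or contain a single subject, and the $m_k$ may be arbitrarily far apart. Unbounded errors are treated in Corollary \ref{cor:oracle}.
\end{rem}

We first give the guarantee for the algorithm.

\begin{thm}\label{thm:upper}
There is a constant $C$ with the following property. Assume (A1)--(A3), let $1\le D\le n$, and suppose that
\begin{equation}\label{eq:sep}
\delta\ge C\sqrt{\log n}\,\bigl\{\sigma+L\rho_n(D)\log^{As}n\bigr\}.
\end{equation}
Then Algorithm 1 runs in time $n^{CD}$. With probability at least $1-C/n$, it outputs exactly the nonempty groups among $G_1,\dots,G_K$.
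\end{thm}

For the converse, say that a statistic has \emph{degree at most $D$} if it has the form
\[
\hat\tau=\sum_{I\subseteq[n],\,|I|\le D}\hat\tau_I\bigl(X_1,\dots,X_n,(Y_i)_{i\in I}\bigr)
\]
with square-integrable summands. This class contains the polynomials of degree $D$ in arbitrary features of the individual responses, with coefficients depending arbitrarily on the whole design. For $D=n$ it contains every square-integrable statistic.

\begin{thm}\label{thm:lower}
There are constants $c,c_0>0$ with the following property. Let $1\le D\le n$ and
\[
\delta\le cL\rho_n(D)\log^{-s}n .
\]
Let the $X_i$ be uniform on $[0,1]^p$. Let the errors be independent and identically distributed, independent of everything else, with any law such that $\|\varepsilon_i\|\le\sigma$. There is a prior on the components and the membership rule, supported on models satisfying (A1)--(A3), under which:
\begin{enumerate}
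\item[(i)] with probability $1-o(1)$, each of the $K$ groups has at least $cn$ members;
\item[(ii)] every statistic $\hat\tau$ of degree at most $D$ satisfies
\[
E\bigl(\hat\tau-1\{z_1=z_2\}\bigr)^2\ge c_0-o(1).
\]
\end{enumerate}
The $o(1)$ terms are uniform in $D$ and $\hat\tau$.
\end{thm}

The proof identifies $c_0$ as the Bayes risk for two subjects with well separated covariates when only their own noiseless responses are seen. In this sense the other $n-2$ subjects are of no use at degree $D$. Together, the two theorems give the exponents.

\begin{cor}\label{cor:phase}
Consider the models satisfying (A1)--(A3) with $\delta=Ln^{-\gamma}$ and $\sigma\le\delta/\log n$, where $\gamma>0$ is fixed.
\begin{enumerate}
\item[(i)] If $\gamma<2s/r$, the groups are recovered in polynomial time with probability tending to one, uniformly over these models.
\item[(ii)] If $2s/r<\gamma<s$, which requires $r\ge3$, put $\alpha=(r\gamma/s-2)/(r-2)$. The groups are uniformly recovered in time $\exp(n^{\alpha+o(1)})$. For each fixed $\alpha'<\alpha$, statistics of degree at most $n^{\alpha'}$ fail as in Theorem \ref{thm:lower}.
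\item[(iii)] If $\gamma>s$, no estimator recovers the groups uniformly with probability tending to one.
\end{enumerate}
\end{cor}

The last result is the oracle property sought by \cite{hly21}.

\begin{cor}\label{cor:oracle}
Assume the conditions of Theorem \ref{thm:upper}, with the bound on the errors weakened to $P(\max_i\|\varepsilon_i\|>\sigma)\to0$. Then the groups are recovered with probability tending to one. Any post-clustering estimator therefore equals its known-group version with probability tending to one, and inherits its limiting distribution.
\end{cor}

\begin{rem}
Corollary \ref{cor:oracle} applies when each density is estimated from its subject's own draws, with $\sigma$ covering the estimation error. Some condition on $\sigma$ is needed: if $\delta\le2\sigma$, the errors can cancel the difference between two groups. Theorem \ref{thm:lower} allows $\sigma=0$. Hence a condition that compares $\delta$ only with the density estimation error, such as (A6)(a) of \cite{hly21}, cannot give uniform recovery. The hard instance can be realized with smooth density responses.
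\end{rem}

\section{Discussion}

In model \eqref{eq:model}, additivity removes the dimension from the exponent of the minimax separation, even under arbitrary confounding. For efficient procedures the relevant dimension is $\min(p,K)$. This statement is exact in the sense that the algorithm and the low-degree bound agree, up to logarithms, for every $D$.

Three limitations should be kept in mind. First, Theorem \ref{thm:lower} is unconditional, but for $D<n$ it concerns statistics of bounded degree and not all algorithms. The usual correspondence between degree $D$ and running time $n^{O(D)}$ is a heuristic with known exceptions, notably in noiseless problems; see also \cite{bhjk25}. As evidence of hardness, the theorem is best read with continuous errors of size $\delta/\log n$. Second, Algorithm 1 is a theoretical procedure. Its constants and the exponent of its running time grow very quickly with $p$ and $K$, and we report no numerical study. Third, the algorithm is given $K$, $s$, $L$, $\kappa$ and $\sigma$, and we have not optimized the logarithms.

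It remains open to find practical procedures with these rates, to derive the barrier from a standard hardness assumption, and to treat a number of groups that grows with $n$.

\appendix
\section{Proofs}

Throughout, $n$ is large; smaller $n$ are covered by enlarging $C$. An event is \emph{negligible} if its probability is at most $Ce^{-c\log^2n}$. Since $n^{2/r}\le n^{2/r}D^{1-2/r}\le n$, the choices \eqref{eq:tuning} give
\begin{equation}\label{eq:sizes}
N\asymp J\ge n^{1/r},\qquad n_0/N\ge c\log^2n.
\end{equation}
The main step in the proof of Theorem \ref{thm:upper} is the following statement, which needs no separation.

\begin{prop}\label{prop:half}
Suppose that $y_i=c_{z_i}+\sum_lf_l(X_{il})+e_i$, where the triples $(X_i,z_i,e_i)$ satisfy (A1), $c_1,\dots,c_K$ are arbitrary real numbers, $f_l\in\mathcal S_J$, $\osc f_l\le1$ and $|e_i|\le\xi$. The halving round takes time $n^{O(D)}$. Outside a negligible event, it returns $\hat f_l\in\mathcal S_J$ with $\osc(f_l-\hat f_l)\le1/2$ for every $l$.
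\end{prop}

Absorbing constants into the $c_k$, we may assume $f_l(0)=0$, so that $|f_l|\le1$. Let $\theta^*_{l,b}\in\Sigma$ be nearest to the value of $f_l$ at the midpoint of bin $b$. By \eqref{eq:markov},
\begin{equation}\label{eq:disc}
|f_l(x)-\theta^*_{l,b(x)}|\le\xi,\qquad|\theta^*_{l,b+1}-\theta^*_{l,b}|\le2\xi .
\end{equation}
Consequently
\begin{equation}\label{eq:binned}
y_i=c_{z_i}+\sum_l\theta^*_{l,B_{il}}+e_i',\qquad|e_i'|\le(p+1)\xi .
\end{equation}
We write $h_{l,b}=\theta^*_{l,b}-\theta_{l,b}$. This is a function of the single variable $\theta_{l,b}$, with values in $\xi\mathbb Z\cap[-2,2]$.

\subsection{Two Lemmas}

For $b\in[N]^S$, let $\tv(b)$ be the total variation distance, under $\pE$, between the law of $(\theta_{l,b_l})_{l\in S}$ and the product of its marginals.

\begin{lem}\label{lem:cond}
If $q$ is large enough in terms of $p$ and $\xi$, the list $\mathrm{Relax}(S,y,Z)$ contains a pseudo-expectation with
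\[
\pE\lambda\le3\bigl(\min_\theta\lambda(\theta)+\xi\bigr),\qquad\avg_b\tv(b)\le\xi .
\]
\end{lem}

\begin{proof}
Let $k=|S|$, and let $v_1,v_2,\dots$ be independent and uniform on $S\times[N]$. For $0\le j\le qk$, let $H_j$ be the conditional entropy of $\theta_{v_{j+1}}$ given $\theta_{v_1},\dots,\theta_{v_j}$ under the computed solution, averaged over the $v$'s. The sequence $H_j$ is nonincreasing and lies in $[0,\log|\Sigma|]$. So some $j\le(q-1)k$ has $H_j-H_{j+k}\le q^{-1}\log|\Sigma|$.

Condition on random values of $\theta_{v_1},\dots,\theta_{v_j}$. The Kullback--Leibler divergence of the law of $(\theta_{v_{j+1}},\dots,\theta_{v_{j+k}})$ from the product of its marginals has mean
\[
\sum_{i=0}^{k-1}(H_j-H_{j+i})\le kq^{-1}\log|\Sigma| .
\]
With probability $k^{-k}$, these $k$ indices belong to the $k$ covariates of $S$ in order, and their bins are then uniform. By the Pinsker and Jensen inequalities, $\avg_b\tv(b)$ has mean at most $(k^{k+1}q^{-1}\log|\Sigma|)^{1/2}$. This is at most $\xi/3$ for large $q$.

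The conditioned value of $\pE\lambda$ is nonnegative and has mean at most $\min\lambda+\xi$. By Markov's inequality, each of the two required bounds fails with probability at most $1/3$.
\end{proof}

Fix a constant $C_*$. Let $\mathcal P$ be the class of functions
\[
\Phi(b)=\pE\,\varphi\bigl((h_{l,b_l})_{l\in S}\bigr),\qquad b\in[N]^p,
\]
where $S\subseteq[p]$, $\pE$ has level at least $t_0$, and $\varphi$ is a sum of at most $C_*$ functions, each bounded by $C_*$ and depending on at most $r$ arguments.

\begin{lem}\label{lem:ulln}
For a given block, outside a negligible event, all $\Phi_1,\dots,\Phi_K\in\mathcal P$ satisfy
\[
\avg_b\min_k|\Phi_k(b)|\le\kappa\Bigl\{\frac1{n_0}\sum_i\min_k|\Phi_k(B_i)|+\xi\Bigr\}.
\]
\end{lem}

\begin{proof}
For a class $\mathcal F$, put $\mathcal R(\mathcal F)=E\sup_{F\in\mathcal F}|n_0^{-1}\sum_i\omega_iF(B_i)|$, with independent uniform signs $\omega_i$. Let $\nu=rN$ and $\ell=\min(D+2r,\lfloor\nu/8\rfloor)$. For $S'\subseteq[p]$ of size $r$, let $\mathcal T_{S'}$ consist of the functions $b\mapsto\pE\prod_{l\in S'}u_{l,b_l}$, where $\pE$ has level $\ell$ on $\{\pm1\}^{S'\times[N]}$. This class is bounded by one and closed under negation.

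For either value of $\ell$, \eqref{eq:tuning} gives $\nu(\nu/\ell)^{r/2-1}\le Cn\log^{-A}n$. Also $n_0\le\nu^r$. Hence Fact \ref{fact} applies with $m=n_0$, conditionally on the design. Changing one sign changes the supremum by at most $2/n_0$, so the supremum has variance $O(1/n_0)$. Its mean is therefore at most $\xi'+O(n_0^{-1/2})$. As $\xi'$ is arbitrary, $\mathcal R(\mathcal T_{S'})=o(1)$.

A function of at most $r$ of the $h_{l,b_l}$ is a linear combination of a bounded number of products of indicators $1\{h_{l,b_l}=x_l\}$. Each indicator equals $(1+u_{l,b_l})/2$, where $u_{l,b}$ is a $\pm1$-valued function of $\theta_{l,b}$. Substituting such functions, or the constant $1$, for the Boolean variables turns a pseudo-expectation into a Boolean one of the same level. Thus $\mathcal P$ lies in a constant multiple of the convex hull of $\bigcup_{S'}\mathcal T_{S'}$, and $\mathcal R(\mathcal P)=o(1)$.

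By the contraction inequality \citep[Theorem 4.12]{lt91} and the identity $\min(x,y)=(x+y-|x-y|)/2$, the bounded class $\{\min_k|\Phi_k|\}$ also has complexity $o(1)$. Symmetrization and the bounded differences inequality show that its empirical and population means differ by at most $\xi$, uniformly, except with probability $2e^{-cn_0}$. Finally, the law of $B_i$ is at least $1/\kappa$ times the uniform law.
\end{proof}

\subsection{Proof of Proposition \ref{prop:half}}

Put $\eta=1/(56p^2\kappa^4)$ and assume $\xi\le\eta$. The constants $C_0,C_1,\beta,M_0,\dots,M_4$ below do \emph{not} depend on $\xi$, which is chosen at the end.

Call $\hat\theta_l$ \emph{$(M,\eta')$-accurate} if there is a union of at most $M$ cells that contains $\theta^*_{l,b}-\hat\theta_{l,b}$ for all but $\eta'N$ bins $b$. The remaining bins are \emph{exceptional}. We follow one branch through Steps 1--3, discarding a bounded number of negligible events. The choices made at each step depend only on the true parameters and on what has been used so far. They are therefore independent of the later blocks.

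\medskip\noindent\textbf{Step 1.} Suppose that $p>K$, so that $r=K$. Choose the $\hat c_k$ by rounding to $\xi\mathbb Z$ the centers that occur in the block, with repetitions if needed. By \eqref{eq:binned}, $\lambda(\theta^*)=0$. Take $\pE$ from Lemma \ref{lem:cond}, so that $\pE\lambda\le3\xi$.

Write $h(b)=\sum_lh_{l,b_l}\in[-2p,2p]$. If subject $i$ contributes zero to $\lambda(\theta)$, then \eqref{eq:binned} gives $|h(B_i)-(c_j-c_{z_i})|\le(2p+4)\xi$ for some $j$. Let $\pi$ be the projection onto $[-2p,2p]$, and define
\[
Q_k(x)=\prod_{j=1}^K\{x-\pi(c_j-c_k)\},\qquad\Phi_k(b)=\pE\,Q_k(h(b)).
\]
We always have $|Q_k(h(b))|\le(4p)^K$. If subject $i$ contributes zero, then $|Q_{z_i}(h(B_i))|\le(4p)^{K-1}(2p+4)\xi$. Since $\pE$ is a true expectation on any $p$ variables,
\[
\frac1{n_0}\sum_i\min_k|\Phi_k(B_i)|\le(4p)^{K-1}(2p+4)\xi+3(4p)^K\xi .
\]

Every monomial of $Q_k(h(b))$ involves at most $K$ covariates. So $\Phi_k\in\mathcal P$ for a suitable $C_*=C_*(p,K)$, and Lemma \ref{lem:ulln} applies. Let $\Phi_k^\otimes(b)$ be the mean of $Q_k(h(b))$ when the $h_{l,b_l}$ are drawn independently from their marginals. Then $|\Phi_k-\Phi_k^\otimes|\le2(4p)^K\tv$, and hence
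\begin{equation}\label{eq:small}
\avg_b\min_k|\Phi_k^\otimes(b)|\le C_0\xi
\end{equation}
for a constant $C_0=C_0(p,K,\kappa)$.

Put $\bar h_{l,b}=\pE h_{l,b}$ and $C_1=(2^{K+1}C_0)^{1/K}/\eta$. Choose $\beta>0$ with
\begin{equation}\label{eq:beta}
K(2C_1+2)\beta/\eta<(2K)^{-2^K}.
\end{equation}
A cell is \emph{heavy} for $l$ if it contains $\bar h_{l,b}$ for more than $\beta N$ bins $b$. Let $\mathcal B_l$ be the set of bins for which $\bar h_{l,b}$ is not in a heavy cell. Call $l$ \emph{diffuse} if $|\mathcal B_l|>\eta N$. We claim that at most $K-1$ covariates are diffuse.

Suppose instead that $1,\dots,K$ are diffuse, and put $\mathcal B=\mathcal B_1\times\dots\times\mathcal B_K$. By \eqref{eq:small}, we can fix $b_{K+1},\dots,b_p$ so that $\min_k|\Phi^\otimes_k|$ has average at most $C_0\xi\eta^{-K}$ over $\mathcal B$. By Markov's inequality and the pigeonhole principle, for some $k$ the set
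\[
\mathcal E=\{b\in\mathcal B:|\Phi_k^\otimes(b)|\le2C_0\xi\eta^{-K}\}
\]
has relative size at least $1/(2K)$.

Draw $b^0$ and $b^1$ independently and uniformly from $\mathcal B$. For $\iota\in\{0,1\}^K$, let $b^\iota=(b_1^{\iota_1},\dots,b_K^{\iota_K})$. Applying the Cauchy--Schwarz inequality once in each coordinate shows that all $2^K$ points $b^\iota$ lie in $\mathcal E$ with probability at least $(2K)^{-2^K}$.

Now $\Phi_k^\otimes(b)$ is a linear combination of products $\prod_l\pE h_{l,b_l}^{j_l}$ with $\sum_lj_l\le K$. As $Q_k$ is monic, the only term that involves all of $b_1,\dots,b_K$ is $K!\prod_{l\le K}\bar h_{l,b_l}$. An alternating sum removes every other term:
\[
\sum_{\iota\in\{0,1\}^K}(-1)^{K-|\iota|}\Phi_k^\otimes(b^\iota)=K!\prod_{l=1}^K\bigl(\bar h_{l,b_l^1}-\bar h_{l,b_l^0}\bigr).
\]
When all the $b^\iota$ lie in $\mathcal E$, the left side is at most $2^{K+1}C_0\xi\eta^{-K}=(C_1a)^K$ in absolute value. Then $|\bar h_{l,b_l^1}-\bar h_{l,b_l^0}|\le C_1a$ for some $l\le K$.

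On the other hand, an interval of length $2C_1a$ meets at most $2C_1+2$ cells. Each cell accounts for at most $\beta N$ bins of $\mathcal B_l$. So the last event has probability at most $K(2C_1+2)\beta/\eta$. This contradicts \eqref{eq:beta} and proves the claim.

Choose $S$ to contain all diffuse covariates. Each $l$ has at most $M_0=\lceil1/\beta\rceil$ heavy cells, and $\bar h_{l,b}=\theta^*_{l,b}-\hat\theta_{l,b}$ for $l\notin S$. Thus $\hat\theta_l$ is $(M_0,\eta)$-accurate for every $l\notin S$. This conclusion is vacuous when $p\le K$.

\medskip\noindent\textbf{Step 2.} Call a subject of the second block \emph{regular} if none of its bins $B_{il}$, $l\notin S$, is exceptional. By (A1) and Hoeffding's inequality, at most a fraction $2p\kappa\eta$ of the block is irregular. By \eqref{eq:binned},
\[
y_i'-\sum_{l\in S}\theta^*_{l,B_{il}}=c_{z_i}+e_i'+\sum_{l\notin S}\bigl(\theta^*_{l,B_{il}}-\hat\theta_{l,B_{il}}\bigr).
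\]
For regular subjects this lies in a fixed union of at most $KM_0^p$ intervals of length at most $(3p+2)a$, because $\xi\le a$. These intervals meet at most $M_1=(3p+4)KM_0^p$ cells. Let $Z$ be the union of the cells actually hit by regular subjects. It is $M_1$-admissible, and $\lambda(\theta^*)\le2p\kappa\eta$. Take $\pE$ from Lemma \ref{lem:cond}.

If a regular subject contributes zero to $\lambda(\theta)$, then $\sum_{l\in S}h_{l,B_{il}}$ belongs to the difference set $Z-Z$. Hence
\[
\Phi(b)=\pE\,1\Bigl\{\sum_{l\in S}h_{l,b_l}\notin Z-Z\Bigr\}
\]
has empirical mean at most $8p\kappa\eta+3\xi$. Since $|S|=r$, we have $\Phi\in\mathcal P$.

For $l\in S$, let $\zeta_l$ be obtained by choosing $b$ uniformly and then drawing $h_{l,b}$ from its marginal law, independently across $l$. Lemma \ref{lem:ulln} and the bound $\avg_b\tv(b)\le\xi$ give
\[
P\Bigl(\sum_{l\in S}\zeta_l\notin Z-Z\Bigr)\le\kappa(8p\kappa\eta+4\xi)+\xi\le13p\kappa^2\eta .
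\]
Fixing suitable values of the other summands, each $\zeta_l$ lies in some translate of $Z-Z$ except with probability $13p\kappa^2\eta$. Such a translate meets at most $3M_1^2$ cells. Apply Hoeffding's inequality to the independent draws $\hat\theta_{l,b}$, using \eqref{eq:sizes}. Together with Step 1, it shows that every $\hat\theta_l$, $l\in[p]$, is $(3M_1^2,14p\kappa^2\eta)$-accurate.

\medskip\noindent\textbf{Step 3.} Fix $l$, and consider a subject of the third block. Given $B_{il}=b$, the probability that $B_{ij}$ is exceptional for some $j\ne l$ is at most $p\kappa^2\cdot14p\kappa^2\eta=1/4$. By \eqref{eq:sizes} and Chernoff bounds, every bin $b$ contains at least $c\log^2n$ subjects, and a strict majority of them have no such exceptional bin.

As in Step 2, the values $y_i^{(l)}-\theta^*_{l,B_{il}}$ of these subjects lie in an $M_2$-admissible set $Z^*$, where $M_2=(3p+4)K(3M_1^2)^p$. By \eqref{eq:disc}, the pair $(Z^*,\theta^*_l)$ is a solution of the search.

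Let $(Z,\vartheta)$ be any solution. Two strict majorities intersect, so
\[
\theta^*_{l,b}-\vartheta_b\in Z-Z^*\qquad\text{for \emph{every} }b.
\]
The set $Z-Z^*$ is a union of at most $M_2^2$ intervals of length $2a$. Consecutive terms of the sequence $\theta^*_{l,b}-\vartheta_b$ differ by at most $4\xi\le4a$. Every point between its minimum and its maximum is therefore within $2a$ of $Z-Z^*$, so its oscillation is at most $6M_2^2a$. Since $\mathcal If_l=f_l$, \eqref{eq:interp} and \eqref{eq:disc} give
\begin{equation}\label{eq:good}
\osc(f_l-\hat f_l)\le\Lambda(6M_2^2a+2\xi)\le8\Lambda M_2^2a .
\end{equation}

\medskip\noindent\textbf{Step 4.} Put $M_3=8p\Lambda M_2^2+2$. By \eqref{eq:good}, the branch just constructed passes. It remains to show that no bad branch passes.

Fix a branch with $\osc(f_l-\hat f_l)>1/2$ for some $l$, and let $w(x)=\sum_j(f_j-\hat f_j)(x_j)$. On every branch $\|\hat f_j\|_\infty\le\Lambda$, so $|w|\le p(1+\Lambda)$. If the branch passes, the values $w(X_i)$ on the fourth block lie in $K^2$ intervals of length $(M_3+2)a$. They then lie in a union $Z$ of at most $M_4=K^2(M_3+4)$ cells meeting $[-p(1+\Lambda),p(1+\Lambda)]$. There are boundedly many such $Z$.

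Now choose $\xi\le\eta$ so small that $3M_4a<1/2$, and then choose $q$ by Lemma \ref{lem:cond}. Fix $Z$ and the coordinates of $x$ other than $x_l$. The range of $x_l\mapsto w(x)$ is an interval of length greater than $1/2$. The $a$-neighborhood of $Z$ has measure at most $3M_4a$. So $w$ takes a value at distance at least $a$ from $Z$, and by \eqref{eq:markov} it stays outside $Z$ on an $x_l$-interval of length at least $c/J$. By (A1), $P(w(X_i)\notin Z)\ge c/J$.

The fourth block is independent of the branches. Thus the bad branch passes with probability at most $Ce^{-cn_0/J}$. There are $n^{O(1)}$ branches, with an exponent free of $D$, so by \eqref{eq:sizes} the union of these events is negligible. Each branch takes time $n^{O(D)}$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

By \eqref{eq:interp},
\[
Y_i=m_{z_i}+\sum_l\mathcal Ig_l(X_{il})+\tilde\varepsilon_i,\qquad\|\tilde\varepsilon_i\|\le\sigma'.
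\]
Realize the projection as $W(v)=\sum_j\chi_j\langle v,\phi_j\rangle$. Here $(\phi_j)$ is an orthonormal basis of $\HH$, and the $\chi_j$ are independent standard normal variables, independent of the data.

Except with probability $O(n^{-3})$, we have $|W(\tilde\varepsilon_i)|\le\sigma''$ for all $i$, and $|W(g_l(x))|\le3L\sqrt{\log n}$ for all $l$ and all nodes $x$. Condition on $W$ satisfying the second bound. Replace each $W(\tilde\varepsilon_i)$ by its truncation to $[-\sigma'',\sigma'']$. This preserves independence across subjects, and changes nothing when the first bound holds.

We obtain a scalar model with centers $W(m_k)$, errors bounded by $\sigma''$, and components $W(\mathcal Ig_l)\in\mathcal S_J$. The oscillation of each component is at most the initial value of $\Delta$. That value is at most $2J^s\sigma''$, so there are $O(\log n)$ rounds and enough unused blocks.

Apply Proposition \ref{prop:half} conditionally on the earlier rounds. By induction, $\osc\{W(\mathcal Ig_l)-\hat g_l\}\le\Delta$ throughout. At termination $\Delta<\sigma''/\xi$. Hence, with probability $1-O(n^{-2})$, every repetition satisfies
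\[
\bigl|R_i-R_j-W(m_{z_i}-m_{z_j})\bigr|\le t^*:=(p/\xi+2)\sigma''\qquad\text{for all }i,j.
\]

Subjects in the same group are then joined. Condition \eqref{eq:sep} with $C$ large gives $\delta\ge8t^*$. Subjects in different groups $k,k'$ can therefore be joined only if $|W(m_k-m_{k'})|\le\delta/4$ in every repetition. A standard normal variable lies in $[-1/4,1/4]$ with probability less than $1/5$, so this has probability at most $5^{-\log n}\le1/n$. A union bound over the pairs of groups completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

In this subsection, $N=\lceil n^{2/r}D^{1-2/r}\log n\rceil$. In particular $N\ge D\log n$.

\medskip\noindent\textbf{A smooth process with uniform marginals.} Fix a smooth function $\psi$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Let $\Omega_0,\dots,\Omega_N$ be independent skew-symmetric $3\times3$ matrices of bounded norm such that each $e^{\Omega_b}$ is Haar distributed on $SO(3)$. Put
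\[
O(x)=\prod_{b=0}^N\exp\{\psi(Nx-b)\Omega_b\},\qquad\Theta(x)=\frac{1+O(x)_{11}}2,
\]
with the factors in increasing order of $b$. Near any $x$, at most two factors differ from the identity. The process $\Theta$ has three properties.
\begin{enumerate}
\item[(a)] $\Theta(x)$ is uniform on $[0,1]$. Indeed, the factor with $b$ nearest to $Nx$ is Haar distributed and independent of the others, so $O(x)$ is Haar distributed. A coordinate of a uniform point on the two-dimensional sphere is uniform on $[-1,1]$.
\item[(b)] $\Theta(x)$ is independent of $\{\Theta(x'):|x'-x|\ge2/N\}$, because they involve different matrices $\Omega_b$.
\item[(c)] $\|\Theta^{(j)}\|_\infty\le CN^j$ for $j\le d$. Hence $\Theta$ lies in the real H\"older ball of smoothness $s$ and radius $CN^s$.
\end{enumerate}

\medskip\noindent\textbf{The prior.} Take independent copies $\Theta_1,\dots,\Theta_r$ and a unit vector $\phi\in\HH$. Let $q_1=K-r+1$ and $q_2=\dots=q_r=1$. Define
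\[
g_l=\delta q_l\Theta_l\,\phi\quad(l\le r),\qquad g_l=0\quad(l>r),\qquad m_k=-(k-1)\delta\phi,
\]
\[
V_i=\sum_{l\le r}q_l\Theta_l(X_{il})\in[0,K],\qquad z_i=\min(\lfloor V_i\rfloor+1,K).
\]
For each realization of the $\Theta_l$, the label is a function of the subject's covariates, so (A1) holds. Assumption (A3) is clear, and (A2) follows from (c) if $c$ is small. Almost surely,
\[
Y_i=\delta U_i\phi+\varepsilon_i,\qquad\text{where $U_i$ is the fractional part of $V_i$.}
\]
For density responses, take $\phi(u)=\sqrt2\cos(2\pi u)$ and errors proportional to $\phi$.

By (a), the law of $V_i$ given the design is fixed, and it has a positive density on $(0,K)$. By (b), $z_i$ and $z_j$ are independent given the design unless $|X_{il}-X_{jl}|<2/N$ for some $l\le r$. This has probability at most $4r/N$. Chebyshev's inequality proves (i).

\medskip\noindent\textbf{A property of the design.} Call two distinct subjects \emph{$l$-neighbors} if their $l$th covariates differ by less than $2/N$. Let $\mathcal G$ be the event that the following both hold.
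\begin{itemize}
\item Subjects 1 and 2 are not $l$-neighbors for any $l\le r$.
\item Every nonempty $I\subseteq\{3,\dots,n\}$ with $|I|\le D$ contains a subject that, for some $l\le r$, has no $l$-neighbor in $I\cup\{1,2\}$.
\end{itemize}
We show that $P(\mathcal G)\to1$.

Fix $I$ of size $t\le D$ and fix $l$. Suppose that each member of $I$ has an $l$-neighbor in $I\cup\{1,2\}$. Two-color a spanning forest of the neighbor graph on $I\cup\{1,2\}$. One color class gives $I'\subseteq I$ with $|I'|\ge t/2$ such that each member of $I'$ has a neighbor in $(I\cup\{1,2\})\setminus I'$. For fixed $I'$, conditioning on the subjects outside $I'$ bounds the probability of this by $\{4(t+2)/N\}^{|I'|}\le(12t/N)^{t/2}$. Summing over $I'$ gives at most $(48t/N)^{t/2}$.

The $r$ coordinates are independent. Therefore
\[
P(\mathcal G^c)\le\frac{4r}N+\sum_{t=1}^D\Bigl(\frac{en}t\Bigr)^t\Bigl(\frac{48t}N\Bigr)^{rt/2}
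\le\frac{4r}N+\sum_{t\ge1}\Bigl(\frac{CnD^{r/2-1}}{N^{r/2}}\Bigr)^t=O\Bigl(\frac1{\log n}\Bigr).
\]

\medskip\noindent\textbf{Exact independence.} Condition on a design in $\mathcal G$. Then $V_1$ and $V_2$ are independent. Let $I\subseteq\{3,\dots,n\}$ be nonempty with $|I|\le D$, and take $i\in I$ and $l$ as in the definition of $\mathcal G$.

By (a) and (b), $\Theta_l(X_{il})$ is uniform and independent of all the other terms in $V_j$, $j\in I\cup\{1,2\}$. As $q_l$ is a positive integer, $U_i$ is uniform and independent of $\{V_j:j\in I\cup\{1,2\},\,j\ne i\}$. Remove $i$ from $I$ and repeat. It follows that $(U_i)_{i\in I}$ is independent of $(V_1,V_2)$.

Let $\tau=1\{z_1=z_2\}$ and $\zeta=\tau-E(\tau\mid U_1,U_2)$, with all expectations taken given the design. The number $c_0=E\zeta^2$ depends only on $r$ and $K$. It is positive because, given $U_i$, each of the $K$ labels has positive probability.

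For any $I\subseteq[n]$ with $|I|\le D$, the responses $(Y_i)_{i\in I}$ are functions of $(U_1,U_2)$ and of variables that are jointly independent of $(V_1,V_2)$. Hence $E(\zeta\hat\tau_I)=0$. Summing over $I$ gives
\[
E\{\zeta(\tau-\hat\tau)\}=E(\zeta\tau)=c_0 .
\]
By the Cauchy--Schwarz inequality, $E(\tau-\hat\tau)^2\ge c_0$ for almost every design in $\mathcal G$. The unconditional risk is at least $c_0P(\mathcal G)$, which proves (ii). \qed

\subsection{Proofs of the Corollaries}

In Corollary \ref{cor:phase}, the term involving $\sigma$ in \eqref{eq:sep} is at most $\delta/2$ for large $n$. Part (i) is Theorem \ref{thm:upper} with $D=1$. For part (ii), note that $\rho_n(n^\alpha)=n^{-\gamma}$. Apply Theorem \ref{thm:upper} with $D=\lceil n^\alpha\log^{C'}n\rceil$ for a large constant $C'$, and Theorem \ref{thm:lower} with $D=\lceil n^{\alpha'}\rceil$. For part (iii), apply Theorem \ref{thm:lower} with $D=n$ to the indicator that subjects 1 and 2 are placed together.

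For Corollary \ref{cor:oracle}, replace $\varepsilon_i$ by $\varepsilon_i1\{\|\varepsilon_i\|\le\sigma\}$. The new model satisfies (A1)--(A3), and its data agree with the original data with probability tending to one. Theorem \ref{thm:upper} applies. \qed

\end{document}
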